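# Kantorovich Convergence of Regular Multi-Step Methods in Banach Spaces: Forced Majorant Bounds and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study multi-step methods for $F(x)=0$ whose weights are rational expressions in the operators $F'(x)^{-1}F'(y)$. Such a method is called regular if it passes two explicit checks on the scalar equation $(1-t)^2=0$. The methods of Newton, Traub, Homeier and Jarratt are regular. We prove a converse of Kantorovich's majorant principle: if a regular method converges in every Banach space under the Kantorovich conditions with $L\eta<1/2$, then its errors are bounded by its own errors on the Kantorovich quadratic. In particular, it keeps the order it has on that quadratic when $F'$ is only Lipschitz. It follows that Kantorovich's theorem is false for Jarratt's method, already in a normed space of dimension at most four. In a family of three-step methods, a regular member satisfies the theorem exactly when all Taylor coefficients of its weight lie in $[0,1]$. Finally, no algorithm decides whether a given three-step method with rational coefficients satisfies Kantorovich's theorem in every Banach space.

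## 1. Introduction

Many problems of applied analysis lead to an equation

$$F(x)=0, \tag{1}$$

where $F$ is a Fréchet differentiable map from an open convex subset $\Omega$ of a real Banach space $X$ into $X$. The classical semi-local theory uses three conditions at a starting point $x_0$, with constants $L,\eta>0$.

**(h1)** $F'(x_0)$ is invertible and $\|F'(x_0)^{-1}F(x_0)\|\le\eta$.

**(h2)** $\|F'(x_0)^{-1}(F'(u)-F'(v))\|\le L\|u-v\|$ for all $u,v\in\Omega$.

**(h3)** The closed ball $U[x_0,1/L]$ lies in $\Omega$.

Suppose $L\eta\le1/2$, and let $t_*$ be the smaller zero of

$$f(t)=\eta-t+\tfrac L2t^2 .$$

Kantorovich's theorem [1,2] states that (1) has exactly one solution $x_*$ in $U[x_0,t_*]$ and that Newton's method converges to it. Moreover,

$$\|x_n-x_0\|\le t_n,\qquad \|x_*-x_n\|\le t_*-t_n, \tag{2}$$

where $\{t_n\}$ is produced by the same method applied to $f$ from $t_0=0$. This comparison is the majorant principle.

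Argyros, Argyros, Regmi and George [3] proposed to analyze all three-step methods under conditions of this kind, without higher derivatives. Their general theorems take the majorants as given, and they name the computation of majorants as the weak point of the approach. This raises three questions:

- Which methods inherit Kantorovich's theorem?
- Can a method inherit the convergence but violate (2)?
- Is there an effective test?

The following example shows the mechanism behind our answers.

**Example 1.** Give $\mathbb R^2$ the $\ell^1$ norm, and let

$$F(\chi,w)=\bigl(-\tfrac12(1-\chi)^2,\ (1-\chi)w+\varphi(w)\bigr),$$

where $|\varphi''|\le1$ and $\varphi$ vanishes near $0$. Conditions (h1)–(h3) hold at the origin with $L\eta=1/2$, and Newton's iterates stay on the axis $w=0$. Off the axis, at a point with $\varphi'(w)=0$, a Newton step multiplies the slope $w/(1-\chi)$ by

$$1-\frac{2\varphi(w)}{(1-\chi)w}.$$

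Thus a deviation from the axis is not damped, and a suitable $\varphi$ makes it grow. We shall convert any violation of (2) into such a deviation.

We consider the following $k$-step methods. Starting from $y^0=x_n$, put

$$y^j=x_n-\sum_{i=0}^{j-1}P_{ji}(J_1,\dots,J_{j-1})\,F'(x_n)^{-1}F(y^i),\qquad J_i=F'(x_n)^{-1}F'(y^i), \tag{3}$$

for $j=1,\dots,k$, and set $x_{n+1}=y^k$. Each *weight* $P_{ji}$ is a fixed expression. It is built from $I$ and its arguments by real linear combinations, products, and entries of inverses of square operator matrices. The points $y^0,\dots,y^{k-1}$ are the *nodes*. A step is *defined* if its nodes lie in $\Omega$ and all inverses exist.

For $k=3$, these are affine-invariant instances of scheme (3) of [3]. Steffensen-type methods and weights that involve norms are not included. With $v=-F'(x_n)^{-1}F(x_n)$, some special cases are as follows.

Traub's method [4]:
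$$x_{n+1}=x_n+v-F'(x_n)^{-1}F(x_n+v). \tag{4}$$

Quadrature methods, including those of Homeier [5] and Noor and Waseem [6]:
$$x_{n+1}=x_n-\Bigl(\sum_j b_jF'(x_n+c_jv)\Bigr)^{-1}F(x_n), \tag{5}$$
where $0\le c_j\le1$, $\sum b_j=1$ and $\sum b_jc_j=1/2$.

Jarratt's method [7]:
$$y^1=x_n+\tfrac23v,\qquad x_{n+1}=x_n+\tfrac12(3J_1-I)^{-1}(3J_1+I)v. \tag{6}$$

Earlier work uses majorants to prove convergence. Sharp bounds are known for Newton's method [8] and for methods with a frozen derivative [9]; see also [10]. The robust version of Kantorovich's theorem in [11] allows perturbations when $L\eta<1/2$. Exact worst cases of several one-variable methods were computed in [12]. The recent proofs of the Kung–Traub and Cordero–Torregrosa conjectures [13,14] bound the order in terms of the number of evaluations, which is a different question. We know of no earlier theorem that derives (2) from convergence, and of no undecidability result for Kantorovich-type theorems.

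Section 2 proves that, for regular methods, convergence under (h1)–(h3) with $L\eta<1/2$ in every Banach space forces (2). Section 3 draws consequences for the order and for methods (5) and (6). Section 4 gives an exact criterion for the regular members of a three-step family. Section 5 proves undecidability, and Section 6 concludes.

## 2. Convergence Analysis of the General Method

The property under study is the following.

**(K)** For every Banach space and every problem satisfying (h1)–(h3) with $L\eta<1/2$, all steps of method (3) are defined and $x_n\to x_*$.

Let $q(t)=-\frac12(1-t)^2$. Perform one step for $q$ from $0$, but supply $q(0)+p$ in place of the function value at the first node. All other data are taken from $q$. Denote the resulting points by $\tau_j(p)$, and write $\tau_j=\tau_j(0)$ and $\alpha_j=\tau_j'(0)$. The method is **regular** if this step is defined for $p=0$ and:

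**(R1)** $0<\tau_k<1$, and $0<\tau_j<\tau_k$ for $0<j<k$.

**(R2)** $\alpha_k\ne0$.

Condition (R1) places the intermediate nodes strictly between consecutive iterates; compare condition (33) of [3]. Condition (R2) says that the new iterate responds to the value $F(x_n)$. We put $\lambda=1-\tau_k\in(0,1)$. Direct calculation gives the following table.

| Method | Intermediate nodes $\tau_j$ | $\tau_k$ | $\alpha_k$ |
|---|---|---|---|
| Newton | none | $1/2$ | $-1$ |
| (4) | $1/2$ | $5/8$ | $-1/2$ |
| (5) | $c_j/2$, for $c_j\neq0$ | $2/3$ | $-16/9$ |
| (6) | $1/3$ | $3/4$ | $-5/2$ |

Two auxiliary results are needed.

**Lemma 1.** *Method (3) has the following properties.*

*(i) It commutes with invertible affine changes of $x$ and invertible linear changes of $F$.*

*(ii) Let $\pi$ be bounded and linear, with $\pi\circ F=G\circ\pi$. If a step is defined for $F$ at $x$ and for $G$ at $\pi x$, then $\pi$ maps the points of the first step to those of the second.*

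*(iii) If $F'$ is block diagonal at the nodes, the step acts block by block. It is defined if it is defined in each block.*

*(iv) If finitely many steps are defined for $F$, and $G$ is of class $C^1$, then they are defined for $F+sG$ for small $s$ and depend continuously on $s$.*

**Proof.** The changes in (i) conjugate all $J_i$ by the same operator. A relation $\pi S=T\pi$ is preserved by sums, products and inverses, which gives (ii). These operations also preserve block diagonal form, which gives (iii). Assertion (iv) holds because invertibility is an open condition and inversion is continuous. □

**Lemma 2.** *Let the method be regular, and let $Q(\chi,w)=(q(\chi),(1-\chi)w)$. Perform a step for $Q$ from $(\chi,w)$, where $g=1-\chi>0$, adding $(0,p)$ to the function value at the first node only. Then the step is defined, and its points $(\chi^j,w^j)$ satisfy*

$$1-\chi^j=(1-\tau_j)g,\qquad w^j=(1-\tau_j)w+\alpha_j\,p/g. \tag{7}$$

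**Proof.** We have $q(\zeta+(1-\zeta)s)=(1-\zeta)^2q(s)$. Hence the scalar step from $\zeta\neq1$, with a small $\rho$ added to the first value, has the points

$$\zeta+(1-\zeta)\,\tau_j\bigl(\rho/(1-\zeta)^2\bigr). \tag{8}$$

Identify $(\chi,w)$ with the dual number $\chi+w\iota$, where $\iota^2=0$. Then $Q$ becomes $q$, and $Q'$ becomes multiplication by $q'$. A matrix of dual numbers is invertible whenever its real part is. The planar step is therefore the scalar computation with $\zeta=\chi+w\iota$ and $\rho=p\iota$. Expanding (8) to first order gives (7). □

We can now prove the main result.

**Theorem 1.** *Let method (3) be regular and have property (K). Then the bounds (2) hold for all $n$ and for every problem satisfying (h1)–(h3) with $L\eta<1/2$. Both bounds are attained by $F=f$, $x_0=0$.*

**Proof.** Suppose that (2) fails for some $F$ and some $n=m$. We construct a problem with $L\eta<1/2$ on which the method breaks down.

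*Step 1. A separating function.* By Lemma 1(i), we may assume $x_0=0$, $F'(0)=I$, $\eta=1/2$ and $L<1$. Write $u_n$, $u_n^j$ and $u_*$ for the iterates, nodes and solution of $F$. Write $t_n^j$ for the nodes of $f$.

By (K), we have $u_n\to u_*$ and $t_n\to t_*$. Applying (K) to a linear scalar equation shows that the weights are defined when all $J_i=I$. Also, $F'(u_*)$ and $f'(t_*)$ are invertible, because $Lt_*<1$. Induction on $j$ now gives

$$(t_n^j,u_n^j)\to(t_*,u_*)\qquad(n\to\infty). \tag{9}$$

Each $t_n^j$ is a rational function of $L$. At $L=1$, it equals $1-\lambda^n(1-\tau_j)$. By (R1), this differs from the value $1-\lambda^m$ of $t_m$ unless $(n,j)=(m,0)$. A small increase of $L$ preserves (h1)–(h3) and the failure of (2). Avoiding countably many values of $L$, we may therefore assume

$$t_n^j\ne t_m\quad\text{for all }(n,j)\ne(m,0),\ 0\le j<k. \tag{10}$$

We now choose a functional $\ell$ with $\|\ell\|\le1$ and a number $\theta<1$ close to $1$.

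- If $\|u_m\|>t_m$, take $\ell(u_m)=\|u_m\|$ and put $\psi(\xi,u)=\theta\ell(u)-\xi$.
- Otherwise $\|u_*-u_m\|>t_*-t_m$. Take $\ell(u_*-u_m)=\|u_*-u_m\|$ and put $\psi(\xi,u)=\theta\ell(u_*-u)-(t_*-\xi)-(1-\theta)$.

Since $\|u_*\|\le t_*$, in both cases

$$\psi(0,0)\le0,\qquad \psi(t_*,u_*)<0,\qquad s_0:=\psi(t_m,u_m)>0.$$

The linear part $\psi_0$ of $\psi$ satisfies

$$0\le\psi_0(1,u)\,\psi_0(1,v)\le4\qquad(\|u\|,\|v\|\le1). \tag{11}$$

By (10), we can avoid countably many values of $\theta$ so that $\psi$ takes the value $s_0$ at no other node. By (9), there is $N>m$ such that $\psi<0$ at all nodes with $n\ge N$.

Choose a smooth function $\Gamma$ that vanishes on $(-\infty,0]$, with $0\le\Gamma''\le1$ everywhere and $\Gamma''=1$ near $s_0$. Choose a smooth function $\Delta$ equal to $1$ near $s_0$. We take its support to be compact, contained in $\{\Gamma''=1\}$, and free of the values of $\psi$ at all other nodes.

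*Step 2. A larger problem.* Let $Z$ be the space of quadruples $(\chi,\xi,u,w)$, with $u\in X$ and the other entries real. Give it the norm

$$|\chi-\xi|+\max\{|\xi|,\|u\|\}+|w|.$$

For $u\in\Omega$, and with $\psi=\psi(\xi,u)$, define

$$H(\chi,\xi,u,w)=\bigl(q(\chi)+\varepsilon\Gamma(\psi),\ -f(\xi),\ F(u),\ (1-\chi)w+\sigma\Delta(\psi)+\varphi(w)\bigr).$$

Here $\varphi$ is smooth and vanishes near $0$. Then $H'(0)=I$ and $\|H(0)\|=1/2$, and the domain of $H$ contains the closed unit ball. We claim that $H'$ is $1$-Lipschitz provided that

$$0<4\varepsilon\le1-L,\qquad |\sigma\Delta''|\le\varepsilon\Gamma'',\qquad|\varphi''|\le1. \tag{12}$$

Call the following vectors generators:

$$D_\chi=(1,0,0,0),\qquad D_w=(0,0,0,1),\qquad D(u)=(1,1,u,0)\quad(\|u\|\le1).$$

Every vector is a combination of generators in which the absolute values of the coefficients sum to its norm. Indeed, with $R=\max\{|\xi|,\|u\|\}$,

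$$(\chi,\xi,u,w)=(\chi-\xi)D_\chi+\tfrac{R+\xi}2D(u/R)-\tfrac{R-\xi}2D(-u/R)+wD_w,$$

where the middle terms are omitted if $R=0$. Since the domain is open and convex, it suffices to show that $s^{-1}(H'(z+sD)-H'(z))D'$ has norm at most $1$ for all generators $D,D'$. There are four cases.

- If both are $D_w$, this vector is $D_w$ times an average of $\varphi''$.
- If exactly one is $D_w$, it is $-D_w$.
- If neither is $D_w$ and at least one is $D_\chi$, it is $-D_\chi$.
- If they are $D(u)$ and $D(v)$, it is $(-1+\kappa,-L,\tilde u,\kappa')$ with $\|\tilde u\|\le L$.

In the last case, $\kappa$ and $\kappa'$ equal $\psi_0(1,u)\psi_0(1,v)$ times the averages of $\varepsilon\Gamma''$ and $\sigma\Delta''$ over the same interval. By (11) and (12), we have $|\kappa'|\le\kappa\le1-L$. The norm is therefore

$$(1-L-\kappa)+L+|\kappa'|\le1,$$

and the claim follows.

*Step 3. Leaving the axis.* Run the method for $H$ from $0$, with $\varphi=0$. Denote the first and last coordinates of the $n$th iterate by $1-g_n$ and $w_n$.

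For the purpose of computation, first take $\varepsilon=0$ and $\sigma=1$. Since $\Delta'(\psi)=0$ at every node, $H'$ is block diagonal there, with blocks $\xi$, $u$ and $(\chi,w)$. Lemma 2 applies to the last block, with $p=1$ in step $m$ and $p=0$ in all other steps. Thus the steps are defined, and

$$g_N=\lambda^N,\qquad w_N=\alpha_k\lambda^{N-2m-1}\ne0 .$$

By Lemma 1(iv), we can fix $\varepsilon$ as in (12) so that the first $N$ steps remain defined, with $g_N>0$ and $w_N\ne0$. By Lemma 1(ii), the $(\xi,u)$-coordinates of the nodes are still $(t_n^j,u_n^j)$.

Replacing $\sigma=1$ by another $\sigma\neq0$ conjugates $H$ by a rescaling of $w$. This only multiplies the $w$-coordinates of the nodes by $\sigma$. Fix a small $\sigma$ such that (12) holds and $w_N>0$.

*Step 4. Amplification.* Where $\psi<0$, the operator $H$ is the direct sum of $-f$, $F$ and $Q+(0,\varphi(w))$. From step $N$ on, the $(\xi,u)$-coordinates stay in this region. It therefore suffices to follow the planar block.

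By (R1), there is $\delta\in(0,\lambda)$ such that $(1+\delta)(\lambda+\delta)<1-\delta$ and

$$(1+\delta)(\lambda+\delta)<1-\tau_j-\delta,\qquad 1-\tau_j+\delta<1-\delta\qquad(0<j<k).$$

Put $I_n=[(1-\delta)w_n,(1+\delta)w_n]$. Suppose that the points of step $n$ satisfy

$$|w_n^j/w_n-(1-\tau_j)|\le\delta\qquad(1\le j\le k). \tag{13}$$

Then $w_{n+1}>0$, and $I_{n+1}$ lies strictly to the left of $I_n$. The intermediate nodes have their $w$-coordinates strictly between these two intervals.

While $\varphi=0$, Lemma 2 gives (13) and $w_{n+1}=\lambda w_n$. After increasing $N$, we may thus assume that no node of an earlier step has its $w$-coordinate in $(0,(1+\delta)w_N]$.

Fix a smooth function $\beta$, supported in $(-\delta,\delta)$ and equal to $1$ near $0$. Choose $c>0$ with $c\max|\beta''|\le1$ and $c\max_j|\alpha_j|\le\delta$. Successively for $n=N,N+1,\dots$, add to $\varphi$ the function

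$$\varphi_n(w)=p_n\,\beta(w/w_n-1),\qquad p_n=c\,\operatorname{sgn}(\alpha_k)\,w_n\min\{w_n,g_n\}.$$

It is supported in $I_n$ and satisfies $|\varphi_n''|\le1$, $\varphi_n(w_n)=p_n$ and $\varphi_n'(w_n)=0$. The points (7), with $p=p_n$, satisfy (13). By induction, the supports are disjoint, and $\varphi_n$ changes the data only at the first node of step $n$. So (7) describes the actual step.

Consequently, the slopes $r_n=w_n/g_n>0$ satisfy

$$r_{n+1}=r_n\Bigl(1+\frac{c|\alpha_k|}{\lambda}\min\{r_n,1\}\Bigr).$$

By (R2), $r_n\to\infty$.

*Step 5. Breakdown.* Put $C=\max_s|(s\beta(s))''|$. Choose $M>N$ with $r_M>C$, and let $\varphi=\varphi_N+\dots+\varphi_{M-1}$.

Replace $H$ by $H-\vartheta H(0)$, with a small $\vartheta>0$. The residual at the origin now has norm $(1-\vartheta)/2$. By Lemma 1(iv), the first $M$ steps remain defined. With the new values of $g_M$ and $w_M$, the following facts also persist:

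- $g_M>0$ and $r_M>C$;
- the $M$th iterate is not a zero;
- $I_M$ meets neither the support of $\varphi$ nor the $w$-coordinate of any earlier node.

Finally, add to $\varphi$ the function

$$-g_M(w-w_M)\,\beta(w/w_M-1).$$

Its second derivative is bounded by $C/r_M<1$, and it leaves the first $M$ steps unchanged. The resulting operator satisfies (h1)–(h3) with Lipschitz constant $1$ and $\eta=(1-\vartheta)/2$. At the $M$th iterate, its derivative maps $D_w$ to

$$(g_M+\varphi'(w_M))D_w=0.$$

The next step is undefined, which contradicts (K). This proves (2).

For $F=f$, the bounds (2) give $0\le t_n\le t_*$, so both are equalities. □

**Remark 1.** The proof uses (K) only for $F$, for scalar polynomials of degree at most two, and for one operator on $X\oplus\mathbb R^3$. That operator is smooth and everywhere defined if $F$ is. Hence a violation of (2) in dimension $d$ gives a failure of (K) in dimension at most $d+3$.

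**Remark 2.** Linear convergence along rays toward a singular zero, as in Lemma 2 with $p=0$, is classical for Newton's method [15]. The new ingredients are the coupling in Step 2, which costs nothing in the Lipschitz constant, and the amplification in Step 4.

## 3. Special Cases I

Theorem 1 gives a local order estimate under first-derivative conditions alone. For $L=1$, write $E(\eta)=t_*-t_1$. The method has *order $p$ on the quadratic* if $E(\eta)=O(\eta^p)$ as $\eta\to0$.

**Corollary 1.** *Let a regular method have property (K) and order $p$ on the quadratic. Suppose that $F(x_*)=0$, that $F'(x_*)$ is invertible, and that $F'$ is Lipschitz near $x_*$. Then*

$$\|x_1-x_*\|=O(\|x_0-x_*\|^p)\qquad(x_0\to x_*).$$

**Proof.** Shrink $\Omega$ and choose $L$ so that $F'(x_*)^{-1}F'$ is $L$-Lipschitz on $\Omega\supset U[x_*,1/L]$. Let $e=\|x_0-x_*\|$ satisfy $0<Le\le1/8$. By the Banach lemma, (h1)–(h3) hold at $x_0$ with the constants $L'=L/(1-Le)$ and $\eta=2e$. Here $L'\eta\le2/7$. Theorem 1 and scaling give $\|x_1-x_*\|\le E(2L'e)/L'=O(e^p)$. □

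Thus a regular method cannot have property (K) if it needs higher derivatives to reach its order on the quadratic.

**Corollary 2.** *Suppose that a regular method uses the value of $F$ only at $x_n$, and has order at least three on the quadratic. Then (K) fails for a smooth map on a normed space of dimension at most four.*

**Proof.** Assume (K) for such maps. On the linear equation $t-\eta=0$, the points of the first step are $c_j\eta$, with constants $c_j$. For $f$, we have $t_1=c_k\eta+O(\eta^2)$ and $t_*=\eta+O(\eta^2)$. Hence $c_k=1$.

Choose a smooth nondecreasing function $S$ with $S(0)=0$, $S(1)=\kappa>0$ and $|S''|\le1$. Let $S'$ be supported in a subinterval of $(0,1/2)$ that contains no $c_j$. Then

$$F(t)=t-\eta+\eta^2S(t/\eta)$$

satisfies (h1)–(h3) at $0$ with $L=1$. It supplies the method with the same data as the linear equation, so $x_1=\eta$. For small $\eta$, its zero is $x_*=\eta-\kappa\eta^2$. Therefore $|x_*-x_1|=\kappa\eta^2>E(\eta)$, contrary to Theorem 1 and Remark 1. □

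**Example 2.** For $L=1$, we have $t_*=\eta+\eta^2/2+O(\eta^3)$. Methods (5) and (6) give, respectively,

$$t_1=\frac{\eta}{1-\eta/2}\qquad\text{and}\qquad t_1=\frac{\eta(2-\eta)}{2(1-\eta)}.$$

Both equal $t_*+O(\eta^3)$, and both methods are regular. Kantorovich's theorem is therefore false for Jarratt's method and for every quadrature method (5). No refinement of majorizing sequences can establish their convergence in Banach spaces from (h1)–(h3) and $L\eta<1/2$.

## 4. Special Cases II

Next, consider the three-step methods

$$\begin{aligned}y_n&=x_n-F'(x_n)^{-1}F(x_n),\\ z_n&=y_n-F'(x_n)^{-1}F(y_n),\\ x_{n+1}&=z_n-P(A,B)F'(x_n)^{-1}F(z_n),\end{aligned} \tag{14}$$

where

$$A=I-F'(x_n)^{-1}F'(y_n),\qquad B=F'(x_n)^{-1}\bigl(F'(y_n)-F'(z_n)\bigr).$$

They belong to family (6) of [3]. We assume that, whenever $\|A\|\le1/2$ and $\|B\|\le1/8$, the weight is defined and equals an absolutely convergent series

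$$P(A,B)=\sum_WP_W\,W(A,B).$$

The sum runs over all words $W$ in two noncommuting letters, including the empty word.

Regularity is easy to check. In the scalar test, put $a=1/2-p$ and $b=(1-a)^2/2$. Then

$$\tau_1(p)=a,\qquad\tau_2(p)=a+b,\qquad\tau_3(p)=a+b+\tfrac12P(a,b)(1-a-b)^2.$$

Thus (14) is regular exactly when the scalar function $P$ satisfies

$$0<P<\tfrac{16}3,\qquad128-48P+18\,\partial_aP-9\,\partial_bP\ne0\qquad\text{at }(\tfrac12,\tfrac18). \tag{15}$$

**Theorem 2.**

*(i) Suppose $0\le P_W\le1$ for every word $W$. Then, under (h1)–(h3) with $L\eta\le1/2$, method (14) is defined, converges to $x_*$ and satisfies (2).*

*(ii) Conversely, if (15) and (K) hold, then $0\le P_W\le1$ for every $W$.*

**Proof.** (i) Normalize $F'(x_0)=I$, and write $d(t)=1-Lt$. We prove by induction that

$$\|x_n-x_0\|\le t_n<t_*,\qquad\|F'(x_n)^{-1}F(x_n)\|\le f(t_n)/d(t_n). \tag{16}$$

This holds for $n=0$. Drop the index $n$, and write the scalar step as

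$$s=t+\frac{f(t)}{d(t)},\qquad r=s+\frac{f(s)}{d(t)},\qquad t_+=r+P(a,b)\frac{f(r)}{d(t)},$$

where $a=L(s-t)/d(t)$ and $b=L(r-s)/d(t)$. Since $d^2-2Lf=1-2L\eta\ge0$, we have $a\le1/2$ and $b=a^2/2\le1/8$. Moreover,

$$0\le P(a,b)\le(1-a-b)^{-1}=d(t)/d(r).$$

Each scalar substep is thus no longer than the Newton step from the same point. Hence $t<s<r\le t_+<t_*$.

The Banach lemma gives $\|F'(x)^{-1}\|\le1/d(t)$. Using (h2), we obtain successively

$$\|y-x\|\le s-t,\qquad\|F(y)\|\le\tfrac L2(s-t)^2=f(s),\qquad\|z-y\|\le r-s,$$

$$\|F(z)\|\le L\Bigl(s-t+\frac{r-s}2\Bigr)(r-s)=f(r).$$

It follows that $\|A\|\le a$ and $\|B\|\le b$. Since $P_W\ge0$, we also have $\|x_+-z\|\le t_+-r$.

Let $\rho=F(x_+)-F(z)-F'(z)(x_+-z)$. Because $F'(x)^{-1}F'(z)=I-A-B$,

$$F'(z)^{-1}F(x_+)=\bigl[(I-A-B)^{-1}-P(A,B)\bigr]F'(x)^{-1}F(z)+F'(z)^{-1}\rho .$$

The series in brackets has the coefficients $1-P_W\ge0$. Therefore

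$$\|F'(z)^{-1}F(x_+)\|\le\frac{f(r)}{d(r)}-(t_+-r)+\frac{L(t_+-r)^2}{2d(r)}=\frac{f(t_+)}{d(r)}.$$

The Banach lemma also gives $\|F'(x_+)^{-1}F'(z)\|\le d(r)/d(t_+)$. This completes the induction.

We have shown that $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$. Also, $t_{n+1}\ge t_n+f(t_n)/d(t_n)$, so $t_n\to t_*$. Thus $\{x_n\}$ and $\{y_n\}$ converge to the same point of $U[x_0,t_*]$. The bound on $F(y_n)$ shows that this point is $x_*$, and (2) follows.

(ii) Fix a word $W=C_m\cdots C_1$, with each $C_i\in\{A,B\}$. We isolate its coefficient by a test system, in the manner used for Runge–Kutta order conditions [16].

Let $X$ have the basis $e_A,e_B,v_0,\dots,v_m,\omega$ and the $\ell^1$ norm. Define a commutative bilinear product by

$$e_A\cdot e_A=e_B,\qquad e_A\cdot e_B=v_0,\qquad e_{C_i}\cdot v_{i-1}=v_i\quad(1\le i\le m).$$

Every other product of two basis vectors equals $\omega$. Then $\|u\cdot v\|\le\|u\|\|v\|$. With $\eta=1/4$, the map

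$$F(u)=u-\eta e_A-\tfrac12\,u\cdot u$$

satisfies (h1)–(h3) at $0$ with $L=1$. In the first step,

$$y_0=\eta e_A,\qquad z_0=\eta e_A+\tfrac{\eta^2}2e_B,\qquad F(z_0)=-\tfrac{\eta^3}2v_0-\tfrac{\eta^4}8\omega .$$

The operators $A$ and $B$ are multiplication by $\eta e_A$ and by $\frac{\eta^2}2e_B$.

Only the word $W$ sends $v_0$ to a nonzero multiple of $v_m$, and every word sends $\omega$ to a multiple of $\omega$. Let $n_A$ and $n_B$ count the two letters in $W$. The $v_m$-coordinate of $x_1$ is then $P_W\mu$, where

$$\mu=\tfrac{\eta^3}2\,\eta^{n_A}\bigl(\tfrac{\eta^2}2\bigr)^{n_B}>0.$$

Solving $F=0$ coordinate by coordinate shows that the $v_m$-coordinate of $x_*$ is $\mu$.

Let $\Sigma$ denote the sum of the coordinates. Then $\Sigma\circ F=-f\circ\Sigma$, so $\Sigma x_1=t_1$ by Lemma 1. Furthermore, $\Sigma x_*$ is a zero of $f$ of modulus at most $t_*$, so $\Sigma x_*=t_*$.

A vector with a negative coordinate has norm greater than its coordinate sum. Hence $P_W<0$ would give $\|x_1\|>t_1$, and $P_W>1$ would give $\|x_*-x_1\|>t_*-t_1$. Theorem 1 excludes both. □

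**Example 3.** The weights $I$, $I+A$, $(I-A)^{-1}$ and $(I-A-B)^{-1}$ give methods with property (K). The first is the frozen-derivative case known from [9].

The weights $I+A+\frac32A^2$ and $I-10^{-6}A^{100}$ satisfy (15), and their methods fail (K). In the second case, one small coefficient of degree 100 is enough to destroy the theorem.

## 5. Undecidability of Semi-Local Convergence

Theorem 2 involves infinitely many inequalities. We now show that no algorithm can replace them. The use of probabilistic automata follows the argument of Blondel and Tsitsiklis [17] for matrix products.

A probabilistic automaton on two letters consists of rational row-stochastic matrices $M_A,M_B$ of size $d$, a rational probability row vector $\pi$, and a column vector $\nu\in\{0,1\}^d$. A word $W$ has the acceptance probability

$$\mathsf p(W)=\pi\,W(M_A,M_B)\,\nu .$$

We use the following theorem of Blondel and Canterini [18]. *For some fixed $d$, no algorithm decides, from such an automaton and a rational number $\theta$, whether $\mathsf p(W)>\theta$ for some word $W$.* The cases $\theta\le0$ and $\theta\ge1$ are decidable, so we may assume $0<\theta<1$.

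Associate with these data the weight

$$P=\Bigl(I-\frac{A+B}2\Bigr)^{-1}+\frac1{4\theta}(AB-BA)\,\Pi, \tag{17}$$

where

$$\Pi=(\pi\otimes I)\Bigl(I-\frac{M_A\otimes A+M_B\otimes B}2\Bigr)^{-1}(\nu\otimes I).$$

This is a single formula in which only rational coefficients vary.

**Theorem 3.** *For method (14) with weight (17), exactly one of the following holds.*

*(a) It converges and satisfies (2) for every problem obeying (h1)–(h3) with $L\eta\le1/2$.*

*(b) It fails (K) for a smooth map on a finite-dimensional normed space.*

*No algorithm decides from the coefficients which alternative holds.*

**Proof.** Give $X^d$ the maximum norm. Since $M_A$ and $M_B$ are stochastic, both inverses in (17) have convergent Neumann series when $\|A\|+\|B\|<2$. In particular,

$$\Pi=\sum_W2^{-|W|}\,\mathsf p(W)\,W(A,B),$$

where $|W|$ is the length of $W$. Hence

$$P_{ABW}=2^{-|W|-2}\Bigl(1+\frac{\mathsf p(W)}\theta\Bigr),\qquad P_{BAW}=2^{-|W|-2}\Bigl(1-\frac{\mathsf p(W)}\theta\Bigr).$$

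Every other word $V$ has $P_V=2^{-|V|}$. All coefficients therefore lie in $[0,1]$ if and only if $\mathsf p(W)\le\theta$ for every $W$.

For scalars, the commutator vanishes. At $(1/2,1/8)$, we get $P=16/11$ and $\partial_aP=\partial_bP=128/121$. The second expression in (15) equals $8192/121$, so the method is regular.

If $\mathsf p(W)\le\theta$ for all $W$, Theorem 2(i) gives (a). Otherwise, the proof of Theorem 2(ii), together with Remark 1, gives (b). An algorithm distinguishing the two would contradict [18]. □

**Remark 3.** These methods have order at least four at a simple zero when $F'$ is Lipschitz. Indeed, with $e=\|x_n-x_*\|$, we have $z_n-x_*=O(e^3)$ and $P=I+O(e)$. The last substep thus multiplies the error by $O(e)$. Wherever they are defined, they also all produce the same iterates on scalar equations.

**Remark 4.** Alternative (b) can be confirmed by searching through the words $W$. Consequently, every sound and effectively axiomatized theory that can express (K) fails to prove it for some method (14), (17) that has it. Otherwise, searching through proofs and words in parallel would decide the alternative.

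## 6. Conclusions

For regular methods, the majorant bounds are a necessary part of Kantorovich's theorem in Banach spaces. Whenever the theorem holds, the sharp error bounds are found by running the method on one scalar quadratic. This rules out the theorem for Jarratt's method and the quadrature methods, and it gives an exact criterion for the regular methods (14). It also shows that the difficulty identified in [3] is intrinsic, since no effective criterion recognizes exactly the three-step methods with property (K).

Several questions remain open.

- We do not know whether regularity can be omitted from Theorem 1.
- The construction uses a non-Euclidean norm. It says nothing about convergence assumed only in Hilbert spaces.
- The counterexamples have $L\eta$ close to $1/2$. We have not determined the largest admissible constant for a method that fails (K).
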